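# Nonlinear estimation under mixed-norm anisotropy: minimax rates and the entropy cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the denoising of a function of $d$ variables whose regularity in each direction is measured in mixed Lebesgue norms, each with its own order of integration. We show that the local multi-bandwidth selector of Kerkyacharian, Lepski and Picard is minimax over all such classes, up to a logarithmic factor. The exponent of the $\mathbb L_p$ rate is the value of a linear program over the closed cone of entropy vectors of $d$ random variables. For functions which lie in a Besov ball along every axis-parallel line we solve this program, and find $d$ elbows instead of one. For $d\le 3$ the number of zones is always finite. For every $d\ge4$ we exhibit a class whose exponent cannot be described by finitely many zones.

*Key words or phrases:* Denoising – Anisotropic smoothness – Mixed norms – Minimax rate – Information inequalities

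## 1. Introduction

When the smoothness of a signal is inhomogeneous, its minimax rate in $\mathbb L_p$ changes formula at a critical value of $p$, the elbow, which separates a dense zone from a sparse one (see Lepski, Mammen and Spokoiny (1997) [12]).

Kerkyacharian, Lepski and Picard (2001) [9] let the inhomogeneity depend on the direction. In the model

$$X_\varepsilon(dt)=f(t)dt+\varepsilon W(dt),\qquad t=(t_1,\dots,t_d),$$

they considered functions with regularity $s_i$ in direction $i$, measured in $\mathbb L_{p_i}(\mathbb R^d)$. They built a local selector of the multidimensional bandwidth and obtained the dense rate. The sparse case was treated in [10]. The remaining ranges of parameters and the logarithmic factors were studied by Lepski (2015) [11] and, for densities, by Goldenshluger and Lepski (2014) [7]. In all these works the exponent of the rate is given by a short list of formulas. The frontier of the dense zone in white noise is

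$$\sum_{i=1}^d\frac1{s_i}\Big(\frac p{p_i}-1\Big)=2.\tag{1}$$

In these classes the index $p_i$ does two jobs. It describes how roughness is distributed *along* a line of direction $i$, and also how it varies *from one line to another*. So they cannot express a simple assumption such as "every row of the image lies in one Besov ball, and every column in another". Such an assumption involves mixed norms whose order of integration changes with the direction.

Our aim is to find what becomes of the procedure of [9], and of the rates, for such norms. Smoothness in mixed norms is classical [2], [3], and permuted orders appear in Fournier (1987) [6], but we know of no minimax theory for the resulting classes.

The procedure turns out to need no change. The rates behave quite differently.

- The estimator of [9] is minimax up to a logarithmic factor for every finite system of directional mixed-norm conditions (Theorem 1).
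- The minimax exponent $\rho(p)$ is the value of a linear program over the entropy cone (Theorem 2). Equation (1) is replaced by an information inequality, and every balanced information inequality occurs in this way (Proposition 1).
- Under regularity along every line, $\rho$ is explicit and has in general $d+1$ zones (Theorem 3).
- The number of zones is finite for all systems if and only if $d\le3$ (Theorem 4). In dimension 4 there is an explicit class for which
$$\frac3{11}+\frac2{11p}-\rho(p)\asymp(p-3)^2\qquad\text{as }p\downarrow3.$$
- As a consequence of Theorem 2 and a theorem of Yashfe (2025) [16], no algorithm decides whether the exponent equals a given rational number (Theorem 5).

Several tools are borrowed. The decomposition of the bias is the kernel analogue of the tensor-product wavelet expansion used by Neumann (2000) [15]. The passage from entropies to sets with uniform fibres is due to Chan (2001) [4]. The comparison of mixed norms with conditional entropies is used for database queries by Abo Khamis, Nakos, Olteanu and Suciu (2024) [1]. Theorem 4 relies on the inequalities of Matúš (2007) [13], and on his idea of testing them on a law with four atoms.

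The paper is organized as follows. Section 2 presents the classes. Section 3 recalls the procedure and compares its risk with the minimax risk. Section 4 describes the exponents. Sections 5 to 7 prove the theorems, and the technical lemmas are proved in the appendix.

## 2. Model, regularity conditions

Fix integers $d\ge2$ and $l\ge1$, a loss index $1\le p<\infty$, and let $0<\varepsilon\le1/2$. We write $[d]=\{1,\dots,d\}$ and $|j|=\sum_i j_i$, and $\log$ is in base 2. The constants $c,C>0$ never depend on $\varepsilon$ or $f$.

We observe $X_\varepsilon$ on a bounded open cube $\mathscr D\supset[0,1]^d$, large enough to contain the kernel windows used below. The signal $f$ vanishes outside $\mathscr D$.

A *mixed norm* is specified by a chain $[d]=T_0\supseteq T_1\supseteq\dots\supseteq T_r=\emptyset$ and exponents $q_1,\dots,q_r\in[1,\infty]$. One takes the $\mathbb L_{q_1}$ norm in the variables of $T_0\setminus T_1$, then the $\mathbb L_{q_2}$ norm in those of $T_1\setminus T_2$, and so on. Such a norm is monotone and translation invariant, and satisfies Minkowski's integral inequality. It dominates the norm of $\mathbb L_1([0,1]^d)$, and it gives the indicator of $[0,1]^d$ norm 1.

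**Definition 1.** *A condition $\gamma$ consists of a direction $i_\gamma\in[d]$, a regularity $0<s_\gamma<l$ and a mixed norm $\|\cdot\|_\gamma$. A system $\mathscr C$ is a finite set of conditions in which every direction appears. For fixed $L>0$, the class $\mathscr F(\mathscr C)$ consists of the functions with $|f|\le L$ and*

$$\|\Delta^l_{he_{i_\gamma}}f\|_\gamma\le L|h|^{s_\gamma},\qquad h\in\mathbb R,\ \gamma\in\mathscr C .$$

Here $\Delta^l_y$ is the $l$-th difference with step $y$. The classes of [9] have one condition per direction, with an unmixed norm. With $\|\cdot\|_p$ the norm of $\mathbb L_p([0,1]^d)$, put

$$R_\varepsilon(\tilde f)=\sup_{f\in\mathscr F(\mathscr C)}\big(\mathbb E_f\|\tilde f-f\|_p^p\big)^{1/p},\qquad R^*_\varepsilon=\inf_{\tilde f}R_\varepsilon(\tilde f).$$

## 3. The multi-index procedure. Upper and lower bounds

### 3.1. Preliminaries

#### 3.1.1. Kernel

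Let $g$ be bounded and compactly supported on $\mathbb R$, with $\int g=1$ and $\int x^kg(x)dx=0$ for $0<k<l$. For $j\in\mathbb N^d$ put

$$K_j(x)=\prod_{i=1}^d2^{j_i}g(2^{j_i}x_i),\qquad \hat f_j(t)=\int K_j(t-x)X_\varepsilon(dx).$$

#### 3.1.2. Estimator

We recall the estimator of [9], with the tuning $j^0=0$. Let $2^{-J-1}\le\varepsilon^2\le2^{-J}$ and $I=\{0,\dots,J\}^d$, and put

$$\sigma_n=M\varepsilon\|K_0\|_{\mathbb L_2(\mathbb R^d)}\,2^{n/2}(1+n\ln2)^{1/2},\qquad M=2d+(8+8dp)^{1/2}.$$

An index $j\in I$ is *admissible* at $t$ if

$$|\hat f_{j\wedge m}(t)-\hat f_m(t)|\le\sigma_{|m|}\quad\text{for all }m\in I\text{ with }|m|\ge|j|,$$

where $\wedge$ is the coordinatewise minimum. The index $\mathbf J=(J,\dots,J)$ is always admissible. Let $\hat j(t)$ be an admissible index with smallest $|j|$, ties being broken in a fixed order. Put $f^*_\varepsilon(t)=\hat f_{\hat j(t)}(t)$. This estimator does not depend on $\mathscr C$ or $L$.

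#### 3.1.3. Configurations

A *$j$-box* is a product of dyadic subintervals of $[0,1)$ with lengths $2^{-j_1},\dots,2^{-j_d}$. A *configuration* is a triple $(j,A,\lambda)$, where $j\in\mathbb N^d$, $A$ is a nonempty union of $j$-boxes, and

$$0<\lambda\le\min\{1,\varepsilon2^{|j|/2}\},\qquad \lambda\|1_A\|_\gamma\le2^{-s_\gamma j_{i_\gamma}}\quad(\gamma\in\mathscr C).\tag{2}$$

With $\mu$ the Lebesgue measure, let $\Phi_\varepsilon$ be the supremum of $\lambda\mu(A)^{1/p}$ over all configurations. The choice $j=0$ shows that $\Phi_\varepsilon\ge\varepsilon$.

### 3.2. Main result

**Theorem 1.** *For every system $\mathscr C$,*

$$c\,\Phi_\varepsilon\le R^*_\varepsilon\le R_\varepsilon(f^*_\varepsilon)\le C[\log\varepsilon^{-1}]^{3d}\,\Phi_\varepsilon .$$

**Remarks:**

1. No embedding into a Hölder space is assumed, and exponents equal to 1 are allowed.
2. The power of the logarithm is not optimized. For unmixed norms, sharper bounds are given in [9], [10], [11]. ◇

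## 4. Minimax exponents

### 4.1. The entropy cone

A random vector $(\xi_1,\dots,\xi_d)$ with finitely many values defines the set function $T\mapsto H(\xi_i,\ i\in T)$, where $H$ is the Shannon entropy. Let $\Gamma_d$ be the closure of the set of these functions.

We use the following facts (Zhang and Yeung (1997) [17]). The set $\Gamma_d$ is a convex cone. Its elements vanish at $\emptyset$ and are nondecreasing and submodular. For $d\le3$ these properties characterize $\Gamma_d$.

A set function of the form $n(T)=\sum_{i\in T}n_i$ is called *modular*. It belongs to $\Gamma_d$ when all $n_i\ge0$.

To a condition $\gamma$, with chain $(T_\nu)$ and exponents $(q_\nu)$, we attach the following linear form on set functions:

$$\ell_\gamma(D)=\sum_{\nu=1}^r\frac{D(T_{\nu-1})-D(T_\nu)}{q_\nu}.$$

**Definition 2.** *Let $a\ge0$, $H\in\Gamma_d$ and $n\in\mathbb R^d$ with $n_i\ge H(\{i\})$. Put $D(T)=n(T)-H(T)$ and $b=D([d])$. The triple $(a,n,H)$ is a profile if*

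$$s_\gamma n_{i_\gamma}\le a+\ell_\gamma(D)\quad(\gamma\in\mathscr C)\tag{3}$$

*and $2a+|n|=2$.*

For $i\notin T$ we have $0\le D(T\cup\{i\})-D(T)\le n_i$. Hence $0\le D\le b\le|n|\le2$, and the set of profiles is compact. All the constraints except $2a+|n|=2$ are homogeneous, so this last one can be obtained by rescaling.

**Theorem 2.** *Let $\rho(p)$ be the minimum of $a+b/p$ over all profiles. Then, as $\varepsilon\to0$,*

$$\varepsilon^{\rho(p)+o(1)}\le R^*_\varepsilon\le R_\varepsilon(f^*_\varepsilon)\le C[\log\varepsilon^{-1}]^{3d}\varepsilon^{\rho(p)}.$$

**Remarks:**

1. A profile describes bumps of height $\varepsilon^a$ and sides $\varepsilon^{n_i}$. They are placed so that their projections on the coordinates in $T$ occupy $\varepsilon^{-H(T)}$ cells.
2. The exponent is a concave function of $1/p$. A *zone* is a maximal interval on which it is affine in $1/p$.
3. For the classes of [9], $\ell_i(D)=b/p_i$, so only the measure of the support matters. Put $1/\bar s=\sum1/s_i$ and suppose that $s'=\bar s(1-\sum 1/(s_ip_i))>0$. One recovers the known exponent
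$$\min\Big\{\frac{2\bar s}{2\bar s+1},\ \frac{2(s'+1/p)}{2s'+1}\Big\}.\qquad ◇$$

### 4.2. Regularity along every line

Consider the system

$$\operatorname*{ess\,sup}_{(t_k)_{k\ne i}}\ \|\Delta^l_{he_i}f\|_{\mathbb L_{p_i}(dt_i)}\le L|h|^{s_i},\qquad i\in[d].\tag{4}$$

**Theorem 3.** *Suppose that $s_ip_i>1$ for all $i$. Put $\tau_0=0$, $\tau_i=(s_i-1/p_i)^{-1}$ and*

$$Q(\tau)=2+\sum_{i=1}^d\frac1{s_i}\Big(1+\frac{\min(\tau,\tau_i)}{p_i}\Big).$$

*Then, for the system (4),*

$$\rho(p)=\min_{0\le k\le d}\frac{2(1+\tau_k/p)}{Q(\tau_k)},\qquad R_\varepsilon^*\ge c\,\varepsilon^{\rho(p)}.$$

*If the $p_i$ are finite and the $\tau_i$ are distinct, there are exactly $d+1$ zones.*

**Remark:** The first elbow is still given by (1). Beyond it, the least favourable bumps lie along oblique hyperplanes, so that each axis-parallel line meets few of them. A new zone begins each time the lines of one more direction are left with at most one bump. ◇

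### 4.3. The dense zone

**Proposition 1.** *Suppose that there is one condition $(s_i,\ell_i)$ per direction.*

1. *We have $\rho(p)\le2\bar s/(2\bar s+1)$. Equality holds if and only if*
$$\sum_{i=1}^d\frac1{s_i}\big(p\,\ell_i(D)-D([d])\big)\le2D([d])\tag{5}$$
*for all $D=n(\cdot)-H$ with $H\in\Gamma_d$ and $n_i\ge H(\{i\})$.*
2. *Let $m\ge2$, and let $(\vartheta_T)_{\emptyset\ne T\subseteq[m]}$ be balanced, that is, $\sum_{T\ni i}\vartheta_T=0$ for each $i$. There is such a system in dimension $d=2^m-1$ for which (5), at $p=2+4/d$, is equivalent to the validity of $\sum_T\vartheta_TH(T)\ge0$ on $\Gamma_m$.*

The proof is given in the appendix.

### 4.4. The number of zones

Put $p_0=2+4/d$ and $\rho_0=2/(2+d)$. A system is *rational* if its regularities and inverse exponents are rational. In the examples of this subsection $l=2$.

**Theorem 4.**

1. *If $d\le3$, every system has finitely many zones, and they cover $[1,\infty)$.*
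2. *For every $d\ge4$ there are a rational system and constants $b_0,c,C>0$ such that, for all sufficiently small $\alpha=1/p_0-1/p\ge0$,*
$$c\,\alpha^2\le\rho_0-b_0\alpha-\rho(p)\le C\alpha^2.\tag{6}$$
*In particular, no interval $(p_0,p_0+\eta)$ is covered by finitely many zones.*
3. *For $d=34$, (6) holds for a rational system with one condition per direction.*

**Theorem 5.** *No algorithm decides, given $d$ and a rational system with one condition per direction, whether $\rho(p_0)=\rho_0$.*

**Remarks:**

1. We do not know whether the graph in (6) contains a curved arc or consists of infinitely many segments.
2. The recent preprint [18] announces that the validity of linear information inequalities is undecidable. Validity reduces to the balanced case (see [14], Section 3), so by Proposition 1 this would extend to membership in the dense zone. We do not use that result.
3. The estimator $f^*_\varepsilon$ attains these exponents by a finite list of comparisons at each point, without computing them. ◇

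## 5. Proof of Theorem 1

Put $\psi_0=g$ and $\psi_r=2^rg(2^r\cdot)-2^{r-1}g(2^{r-1}\cdot)$ for $r\ge1$. For $k\in\mathbb N^d$ let $\beta_k=(\psi_{k_1}\otimes\dots\otimes\psi_{k_d})*f$. Then $|\beta_k|\le C$ and

$$f_j:=K_j*f=\sum_{k\le j}\beta_k,$$

where $\le$ is the coordinatewise order. Define

$$B_j(t)=\sum_{k\in I,\ k\not\le j}|\beta_k(t)|,\qquad \bar n(t)=\min\{|j|:\ j\in I,\ B_j(t)\le\sigma_{|j|}/2\}.$$

Note that $B_j$ is nonincreasing in $j$ and that $B_{\mathbf J}=0$. Finally, let $E_k(\lambda)$ be the union of the $k$-boxes on which $\sup|\beta_k|>\lambda$. The next two lemmas are proved in the appendix.

**Lemma 1.** *For all $t\in[0,1]^d$, $\ \mathbb E_f|f^*_\varepsilon(t)-f_{\mathbf J}(t)|^p\le C\sigma_{\bar n(t)}^p$.*

**Lemma 2.** *For $f\in\mathscr F(\mathscr C)$, $k\in\mathbb N^d$, $\lambda>0$ and $\gamma\in\mathscr C$,*
$$\lambda\|1_{E_k(\lambda)}\|_\gamma\le C2^{-s_\gamma k_{i_\gamma}}.$$

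### 5.1. Bound for $f_\varepsilon^*-f_{\mathbf J}$

We cover the level sets of $\bar n$ by configurations.

Let $t\in[0,1)^d$ satisfy $\bar n(t)=n\ge1$, and put $\lambda_n=\sigma_{n-1}/(2(J+1)^d)$. Let $j$ be the coordinatewise maximum of the indices $k\in I$ such that $t\in E_k(\lambda_n)$, with $j=0$ if there are none. Then $B_j(t)\le\sigma_{n-1}/2$.

If $|j|\le n-1$, we could increase $j$ inside $I$ until $|j|=n-1$, which would contradict $\bar n(t)=n$. Hence $|j|\ge n$. Each coordinate of $j$ is attained by one of the indices $k$, so

$$t\in A_{n,j}:=\bigcap_{i=1}^d\ \bigcup_{k\le j,\ k_i=j_i}E_k(\lambda_n).$$

The set $A_{n,j}$ is a union of $j$-boxes. Keeping only the factor $i=i_\gamma$ of the intersection, Lemma 2 gives

$$\lambda_n\|1_{A_{n,j}}\|_\gamma\le C(J+1)^{d-1}2^{-s_\gamma j_{i_\gamma}}.$$

Moreover $\lambda_n\le C$, because $A_{n,j}$ is nonempty. Also $\lambda_n\le C\varepsilon2^{|j|/2}$, because $n\le|j|\le dJ$. Thus $(j,A_{n,j},c\lambda_n(J+1)^{1-d})$ is a configuration, and

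$$\sigma_n\,\mu(A_{n,j})^{1/p}\le C(J+1)^{2d-1}\Phi_\varepsilon .$$

There are at most $d(J+1)^{d+1}$ pairs $(n,j)$, and $\sigma_0\le C\Phi_\varepsilon$. Integrating the bound of Lemma 1, we get

$$\big(\mathbb E_f\|f^*_\varepsilon-f_{\mathbf J}\|_p^p\big)^{1/p}\le C(J+1)^{3d}\Phi_\varepsilon.$$

### 5.2. Bound for $f-f_{\mathbf J}$

Since $f_{(r,\dots,r)}\to f$ in $\mathbb L_p$, we have $\|f-f_{\mathbf J}\|_p\le\sum_{k\notin I}\|\beta_k\|_p$.

For $k\notin I$ we have $\varepsilon2^{|k|/2}\ge1$. By Lemma 2, $(k,E_k(\lambda),c\lambda)$ is then a configuration whenever $E_k(\lambda)\ne\emptyset$. Hence $\lambda^p\mu(E_k(\lambda))\le C\Phi_\varepsilon^p$, and

$$\|\beta_k\|_p^p\le\varepsilon^p+\int_\varepsilon^Cp\lambda^{p-1}\mu(E_k(\lambda))\,d\lambda\le CJ\Phi_\varepsilon^p.\tag{7}$$

Let $s=\min_\gamma s_\gamma$ and $k^*=\max_ik_i$. Lemma 2 also gives $\lambda\mu(E_k(\lambda))\le C2^{-sk^*}$. With $\lambda=2^{-sk^*/2}$ this yields

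$$\|\beta_k\|_p^p\le\lambda^p+C\mu(E_k(\lambda))\le C2^{-sk^*/2}.\tag{8}$$

Use (7) when $k^*\le C_1J$ and (8) otherwise, where $C_1$ is a large constant. We obtain $\|f-f_{\mathbf J}\|_p\le CJ^{d+1}\Phi_\varepsilon+C\varepsilon$. This completes the upper bound.

### 5.3. Lower bound

We use Assouad's hypercube argument. Let $(j,A,\lambda)$ be a configuration. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$, and let $\phi_P$ be its affine copy on the $j$-box $P$. For signs $\omega_P$ put

$$f_\omega=\kappa\lambda\sum_{P\subseteq A}\omega_P\phi_P,\qquad 0<\kappa\le1.$$

We have $|f_\omega|\le\kappa\lambda1_A$ and $|\partial_i^lf_\omega|\le C\kappa\lambda2^{lj_i}1_A$. Therefore, for $i=i_\gamma$,

$$\|\Delta^l_{he_i}f_\omega\|_\gamma\le C\kappa\min\{1,(2^{j_i}|h|)^l\}\,\lambda\|1_A\|_\gamma\le C\kappa|h|^{s_\gamma}.$$

So all the $f_\omega$ belong to $\mathscr F(\mathscr C)$ when the constant $\kappa$ is small enough.

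Suppose that $\omega$ and $\omega'$ differ only at $P$. By (2), $\|f_\omega-f_{\omega'}\|_2\le2\varepsilon$, so the total variation distance between the two laws is bounded away from 1. Hence, for any estimator $\tilde f$,

$$\mathbb E_{f_\omega}\int_P|\tilde f-f_\omega|^p+\mathbb E_{f_{\omega'}}\int_P|\tilde f-f_{\omega'}|^p\ge c\lambda^p\mu(P).$$

Averaging over $\omega$ and summing over $P$ gives $R^*_\varepsilon\ge c\lambda\mu(A)^{1/p}$. □

## 6. Proofs of Theorems 2 and 3

Put $\Lambda=\log\varepsilon^{-1}$. By Theorem 1, Theorem 2 follows from the inequalities $\varepsilon^{\rho(p)+o(1)}\le\Phi_\varepsilon\le\varepsilon^{\rho(p)}$, which we prove first.

### 6.1. From configurations to profiles

Let $(j,A,\lambda)$ be a configuration and let $\xi$ be uniform on $A$. Define $a$, $n$ and $H$ by requiring that $\lambda=\varepsilon^a$, that $j=\Lambda n$, and that $\Lambda H$ is the entropy function of $(\lfloor2^{j_i}\xi_i\rfloor)_{i\in[d]}$. Then $H\in\Gamma_d$ and $H(\{i\})\le n_i$. If $\pi_T$ is the density of $\xi_T=(\xi_i)_{i\in T}$, we have

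$$\mathbb E\log\pi_T(\xi_T)=\Lambda D(T),\qquad \mu(A)=\varepsilon^b.$$

Fix $\gamma$. Let $F_0=1_A$, and let $F_\nu$ be the function of the variables in $T_\nu$ obtained after $\nu$ steps of the computation of $\|1_A\|_\gamma$. Evaluate all these functions at $\xi$; they are almost surely positive. If $q_\nu<\infty$, then

$$F_\nu^{q_\nu}\ge\mathbb E\Big[F_{\nu-1}^{q_\nu}\frac{\pi_{T_\nu}}{\pi_{T_{\nu-1}}}\ \Big|\ \xi_{T_\nu}\Big].$$

By Jensen's inequality,

$$\mathbb E\log F_\nu\ge\mathbb E\log F_{\nu-1}-\Lambda\,\frac{D(T_{\nu-1})-D(T_\nu)}{q_\nu}.$$

This also holds for $q_\nu=\infty$, since then $F_\nu\ge F_{\nu-1}$. Summing over $\nu$ gives $\|1_A\|_\gamma\ge\varepsilon^{\ell_\gamma(D)}$.

Now (2) implies (3), together with $a\ge0$ and $2a+|n|\ge2$. Rescaling by a factor at most 1 produces a profile. Thus $\lambda\mu(A)^{1/p}=\varepsilon^{a+b/p}\le\varepsilon^{\rho(p)}$.

### 6.2. From profiles to configurations

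Take an optimal profile and $\eta>0$. Choose a finite-valued random vector whose entropy function $H'$ is within $\eta$ of $H$. Let $N=\lceil\Lambda\rceil$, and let $P_N$ be laws with masses in $N^{-1}\mathbb N$ that converge to the law of this vector.

Let $S$ be the set of $d\times N$ arrays whose columns have empirical law $P_N$, and let $S_T$ be its projection on the rows in $T$. Permutations of the columns act transitively on $S$ and commute with the projections. This has two consequences.

- For $T'\subseteq T$, all fibres of $S_T\to S_{T'}$ have the same size.
- The cardinality of $S_T$ is a multinomial coefficient, so $\log\#S_T=NH'(T)+o(N)$.

Put $j_i=\lceil N(n_i+2\eta)\rceil$. For large $N$ we can inject $S_{\{i\}}$ into the set of dyadic intervals of length $2^{-j_i}$. Then $S$ becomes a union $A$ of $j$-boxes. Its projection on the coordinates in $T$ has measure

$$\mu_T=2^{-j(T)}\,\#S_T=\varepsilon^{D(T)+O(\eta)}.$$

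Since the fibres have equal sizes,

$$\|1_A\|_\gamma=\prod_\nu(\mu_{T_{\nu-1}}/\mu_{T_\nu})^{1/q_\nu}=\varepsilon^{\ell_\gamma(D)+O(\eta)}.$$

So $(j,A,\varepsilon^{a+C\eta})$ is a configuration, with $C$ independent of $\eta$. Hence $\Phi_\varepsilon\ge\varepsilon^{\rho(p)+O(\eta)}$ for small $\varepsilon$. As $\eta$ is arbitrary, Theorem 2 follows. □

### 6.3. Proof of Theorem 3

For the system (4),

$$\ell_i(D)=\frac{b-D([d]\setminus\{i\})}{p_i}\le\frac{\min(b,n_i)}{p_i}.$$

Thus (3) implies $n_i\le(a+b/p_i)/s_i$ and $n_i\le a\tau_i$. In particular $a>0$. Put $\tau=b/a$. Since $\tau_i=(1+\tau_i/p_i)/s_i$, the two bounds give $2=2a+|n|\le aQ(\tau)$. Therefore

$$a+b/p\ge2(1+\tau/p)/Q(\tau).$$

The right-hand side is monotone between consecutive points $\tau_k$, and increasing after the largest one. Its minimum is therefore attained at some $\tau_k$.

Conversely, fix $\tau=\tau_k$ and put

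$$a=\frac2{Q(\tau)},\qquad b=a\tau,\qquad n_i=\frac a{s_i}\Big(1+\frac{\min(\tau,\tau_i)}{p_i}\Big).$$

Then $2a+|n|=2$ and $s_in_i=a+\min(b,n_i)/p_i$. Let $j_i=\lceil\Lambda n_i\rceil$ and $r=\lceil\Lambda b\rceil$. Index the $j$-boxes by their integer coordinates, and sort them by the sum of these coordinates modulo $2^r$. Let $A$ be the union of the largest class.

Then $\mu(A)\ge2^{-r}\ge\varepsilon^b/2$. Each line of direction $i$ meets $A$ in a set of length at most $2^{-\min(r,j_i)}\le\varepsilon^{\min(b,n_i)}$. Hence $(j,A,2^{-l}\varepsilon^a)$ is a configuration, and $\Phi_\varepsilon\ge c\,\varepsilon^{a+b/p}$. Together with §6.1 and Theorem 1, this proves the formula and the lower bound.

Finally, the minimizing $\tau$ is the point where a line through $(-p,0)$ supports the graph of the concave function $Q$. Under the last assumption of the theorem, $Q$ has $d+1$ affine pieces, whose slopes decrease strictly to 0. The first $d$ pieces, once extended, meet the horizontal axis at $d$ distinct points of $(-\infty,-1)$. The opposites of these points are the $d$ elbows. □

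## 7. Proofs of Theorems 4 and 5

We first build systems whose exponent detects whether a given plane of set functions can be realized by a profile. Fix $m\ge1$ and rational numbers $x_T,y_T$ for $\emptyset\ne T\subseteq[m]$. We consider two cases, and in each we attach two numbers $u,v\geq 0$ to a profile.

- **Case A:** $d\ge\max(m,2)$, $\ u=b$, $\ v=\max_in_i$.
- **Case B:** $d=m+2(2^m-1)$, $\ u=D([m])$, $\ v=b-u$.

In both cases put

$$e_T=D(T)-x_Tu-y_Tv,\qquad \mathcal E=\max_{\emptyset\ne T\subseteq[m]}|e_T|,\qquad w=d(a+b/2)-|n|.$$

The normalization $2a+|n|=2$ can then be written

$$a+\frac b{p_0}=\rho_0+\frac w{2+d}.\tag{9}$$

**Lemma 3.** *In each case one can construct effectively a rational system with the following two properties. In Case B it has one condition per direction.*

1. *Every profile satisfies $w\ge0$ and $\mathcal E+|a+b/2-v|\le Cw$.*
2. *Let $D_0$ be a set function on $[m]$ such that $T\mapsto\#T-D_0(T)$ belongs to $\Gamma_m$, all $D_0(\{i\})\ge0$, and $D_0([m])\le1$. Then some profile satisfies $c\le v\le1$, $\ u=vD_0([m])$, $\ D=vD_0$ on the subsets of $[m]$, and $w\le C\mathcal E$.*

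Next we need a line which touches $\Gamma_4$ to exactly second order. Define set functions on $[4]$ by the following table, and put $G(T)=3\,\#T-H_1(T)$.

| $T$ | 1 | 2 | 3 | 4 | 12 | 13 | 14 | 23 | 24 | 34 | $\#T\ge3$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $H_0$ | 0 | 1 | 0 | 1 | 1 | 0 | 1 | 1 | 1 | 1 | 1 |
| $Y$ | 2 | 0 | 1 | 0 | 2 | 2 | 2 | 1 | 1 | 1 | 2 |
| $H_1=2H_0+Y$ | 2 | 2 | 1 | 2 | 4 | 2 | 4 | 3 | 3 | 3 | 4 |
| $Z$ | 0 | 0 | 1 | 0 | 0 | 2 | −2 | 0 | 0 | 0 | 0 |

**Lemma 4.**

1. *For $0\le\theta\le1/4$ there is $H^\theta\in\Gamma_4$ with $H^\theta=H_1+\theta Z+O(\theta^2)$.*
2. *Let $D$ be a modular function minus an element of $\Gamma_4$, and let $0<z\le2u$. Then*
$$\max_T|D(T)-uG(T)/8+zZ(T)|\ge cz^2/u.$$

Both lemmas are proved in the appendix.

### 7.1. Proof of Theorem 4

For $d\le3$ the profiles form a polytope. So $\rho$ is the minimum of finitely many affine functions of $1/p$, which proves part 1.

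For parts 2 and 3 we apply Lemma 3 with $m=4$, $x=G/8-2Z$ and $y=Z$. We use Case A for part 2 and Case B for part 3. With $z=2u-v$,

$$e_T=D(T)-uG(T)/8+zZ(T).$$

*Step 1: the objective in terms of $w$ and $z$.* By (9), $(2+d)(a+b/2)=2+b+w$. Lemma 3(1) then gives $(2+d)v=2+b+O(w)$.

We also have $b=\kappa v+z/2$, with $\kappa=1/2$ in Case A and $\kappa=3/2$ in Case B. Eliminating $v$,

$$b=b_0+c_0z+O(w),\qquad b_0=\frac{2\kappa}{2+d-\kappa},\qquad c_0=\frac{2+d}{2(2+d-\kappa)}.$$

Now $a+b/p=\rho_0+w/(2+d)-\alpha b$. Hence, for small $\alpha$, every profile satisfies

$$\frac w{2(2+d)}-c_0\alpha z\ \le\ a+\frac bp-(\rho_0-b_0\alpha)\ \le\ w-c_0\alpha z.\tag{10}$$

*Step 2: lower bound for $\rho$.* If $z\le0$, the left-hand side of (10) is nonnegative. If $z>0$, then $z\le2u\le4$, and Lemmas 3(1) and 4(2) give $w\ge cz^2$. In both cases the left-hand side is at least $-C\alpha^2$.

*Step 3: upper bound for $\rho$.* For small $\zeta\ge0$ put

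$$u_0=\frac{1+\zeta}2,\qquad\theta=\frac{8\zeta}{u_0},\qquad D_0(T)=\frac{u_0}8\big(3\,\#T-H^\theta(T)\big).$$

Then $D_0=u_0G/8-\zeta Z+O(\zeta^2)$. Since $G([4])=8$ and $Z([4])=0$, we have $D_0([4])=u_0+O(\zeta^2)\le1$. Moreover $D_0(\{i\})\ge0$, and

$$\#T-D_0(T)=(1-3u_0/8)\,\#T+u_0H^\theta(T)/8$$

defines an element of $\Gamma_4$.

Lemma 3(2) therefore provides a profile with $z=v(\zeta+O(\zeta^2))\ge c\zeta$ and $w\le C\zeta^2$. Take for $\zeta$ a sufficiently small constant multiple of $\alpha$. The right-hand side of (10) is then at most $-c\alpha^2$, and (6) is proved.

If finitely many zones covered $(p_0,p_0+\eta)$, then $\rho$ would be affine in $\alpha$ for small $\alpha>0$. This contradicts (6). □

For $d=4$ in Case A we have $p_0=3$, $\rho_0=1/3$ and $b_0=2/11$. This is the example of the introduction.

### 7.2. Proof of Theorem 5

We use two results.

- Yashfe [16], Theorem 1: no algorithm decides, given $m$ and an integer-valued set function $h$ on $[m]$, whether $h\in\Gamma_m$.
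- Matúš and Csirmaz [14], Theorem 1: if $h\in\Gamma_m$, then $h^{\rm ti}\in\Gamma_m$, where
$$h^{\rm ti}(T)=h(T)-\sum_{i\in T}\big[h([m])-h([m]\setminus\{i\})\big].$$

The map $h\mapsto h^{\rm ti}$ is linear and vanishes on modular functions.

Let $h$ be integer-valued. We may assume that $h(\emptyset)=0$ and that $h$ is nondecreasing, since otherwise $h\notin\Gamma_m$. Put $N=h([m])+1$, and take the system of Case B with

$$x_T=0,\qquad y_T=\frac{N\,\#T-h(T)}{mN}.$$

By (9) and Lemma 3(1), $\rho(p_0)=\rho_0$ if and only if some profile has $w=0$. We show that this happens exactly when $h\in\Gamma_m$.

If $h\in\Gamma_m$, Lemma 3(2) applies with $D_0=y$. It gives a profile with $\mathcal E=0$, and hence with $w=0$.

Conversely, if $w=0$, then $\mathcal E=0$ and $v=a+b/2>0$. The restriction of $H=n(\cdot)-D$ to the subsets of $[m]$ is then $vh/(mN)$ plus a modular function. Hence $h^{\rm ti}\in\Gamma_m$. Since $h-h^{\rm ti}$ is modular and nonnegative, $h\in\Gamma_m$. □

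## 8. Appendix A

### 8.1. Proof of Proposition 1

1\. Put $\bar\rho=2/(2+1/\bar s)$ and $\ell=\sum_i\ell_i/s_i$. The profile $a=\bar\rho$, $n_i=a/s_i$, $H=n(\cdot)$ shows that $\rho(p)\le\bar\rho$.

Condition (5) reads $\ell(D)\le(2+1/\bar s)D([d])/p$. If it holds, every profile satisfies

$$2=2a+|n|\le(2+1/\bar s)a+\ell(D)\le(2+1/\bar s)(a+b/p),$$

so $\rho(p)=\bar\rho$.

Suppose that $D'=n'(\cdot)-H'$ violates (5). For small $\eta>0$ put $D=\eta D'$. Define $a$ by $(2+1/\bar s)a+\ell(D)=2$, and set $n_i=(a+\ell_i(D))/s_i$. Then $n\ge\eta n'$, so $H=n(\cdot)-D=\eta H'+(n-\eta n')(\cdot)$ belongs to $\Gamma_d$. This is a profile with $a+b/p<\bar\rho$.

2\. Label the $d$ directions by the nonempty subsets $T$ of $[m]$. In the direction labelled $T$, take regularity 1, the chain $[d]\supseteq T\supseteq\emptyset$, and the inverse exponents $1/2$ and $1/2+\delta\vartheta_T$, with $\delta>0$ small.

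Then $\ell_T(D)=D([d])/2+\delta\vartheta_TD(T)$. At $p=2+4/d$, (5) becomes $\sum\vartheta_TD(T)\le0$. Since $\vartheta$ is balanced, this sum equals $-\sum\vartheta_TH(T)$. □

### 8.2. Proof of Lemma 1

The argument follows that of Theorem 1 in [9]. Fix $t$ and put $\zeta_m=\hat f_m(t)-f_m(t)$. Let $N\ge0$ be the smallest integer such that

$$|\zeta_m|\le\sigma_n/4\quad\text{for all }n\ge N\text{ and all }m\in I\text{ with }|m|\le n.$$

The Gaussian tail bound gives $P(N=n+1)\le2(n+1)^d2^{-M^2n/32}$. Since $M^2>16p$, we get $\mathbb E\sigma_N^p\le C\sigma_0^p$.

Put $n=\max(\bar n(t),N)$. By increasing an index that attains $\bar n(t)$, we find $j\in I$ with $|j|=\min(n,dJ)$ and $B_j\le\sigma_{|j|}/2$. For every $m\in I$,

$$|f_m-f_{j\wedge m}|=\Big|\sum_{k\le m,\ k\not\le j}\beta_k\Big|\le B_j.$$

The index $j$ is admissible. Indeed, either $j=\mathbf J$, or $|j|=n\ge N$. In the second case, for $|m|\ge n$,

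$$|\hat f_{j\wedge m}-\hat f_m|\le B_j+\sigma_{|m|}/2\le\sigma_{|m|}.$$

Hence $|\hat j|\le|j|$. Using the admissibility of $\hat j$ for the middle term below,

$$\begin{aligned}|\hat f_{\hat j}-f_{\mathbf J}|&\le|\hat f_{\hat j}-\hat f_{\hat j\wedge j}|+|\hat f_{\hat j\wedge j}-\hat f_j|+|\hat f_j-f_{\mathbf J}|\\&\le(B_j+\sigma_n/2)+\sigma_n+(B_j+\sigma_n/4)\le3\sigma_n.\end{aligned}$$

It remains to note that $\sigma_n^p\le\sigma_{\bar n(t)}^p+\sigma_N^p$. □

### 8.3. Proof of Lemma 2

Put $i=i_\gamma$. If $k_i=0$, the bound follows from $|\beta_k|\le C$.

Let $k_i\ge1$, and let $P=\prod_r[-R2^{-k_r},R2^{-k_r}]$, with $R$ large enough in terms of the support of $g$. If $t$ and $t'$ lie in the same $k$-box, the kernel that defines $\beta_k(t')$ is supported in $t+P$ and bounded by $C/\mu(P)$. It also annihilates polynomials of degree less than $l$ in the $i$-th variable.

We use Whitney's inequality in averaged form ([5], Chapter 6, §§4–5). For an interval $U$ of length $\Delta$ and a locally integrable $F$ on $\mathbb R$,

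$$\inf_{\deg q<l}\int_U|F-q|\le\frac{C_l}{\Delta}\int_0^{\Delta}\int_U|\Delta_h^lF(x)|\,dx\,dh.$$

Apply it on each line of direction $i$ in $t+P$, and integrate over the other variables. This bounds $|\beta_k(t')|$ uniformly over the box containing $t$, and gives

$$\lambda1_{E_k(\lambda)}(t)\le\frac{C2^{k_i}}{\mu(P)}\int_0^{2R2^{-k_i}}\int_P|\Delta^l_{he_i}f(t+x)|\,dx\,dh.$$

Take the norm $\|\cdot\|_\gamma$ in $t$. Minkowski's inequality and translation invariance give the result. □

### 8.4. Proof of Lemma 3

Let $\delta>0$ be rational, with $\delta(1+|x_T|+|y_T|)\le1/4$ for all $T$.

**Case A.** For each direction $i$, each nonempty $T\subseteq[m]$ and each sign, take the regularity $1\pm\delta y_T$, the chain $[d]\supseteq T\supseteq\emptyset$ and the inverse exponents

$$\tfrac12\mp\delta x_T,\qquad\tfrac12\pm\delta(1-x_T).$$

Then (3) reads

$$n_i\le a+b/2\pm\delta\big(D(T)-x_Tb-y_Tn_i\big).$$

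For a direction with $n_i=v$ we obtain $a+b/2-v\ge\delta\mathcal E$. Since $w\ge d(a+b/2-v)$, part 1 follows.

For part 2, take $n_i=1$ for all $i$, $D(T)=D_0(T\cap[m])$ and $a=1-b/2+\delta\mathcal E$. Then $n(\cdot)-D\in\Gamma_d$, $v=1$, (3) holds and $w=d\delta\mathcal E$. Since $0\le D_0\le1$, we have $0\le a\le C$. Rescaling by $2/(2a+d)$ gives the required profile.

**Case B.** In the directions $i\in[m]$, take regularity 1 in $\mathbb L_2$. Then (3) reads $w_i:=a+b/2-n_i\ge0$.

Label the set $S=[d]\setminus[m]$ of the other directions by the pairs $k=(T,\pm)$. In direction $k$, take regularity $5/4$, the chain

$$[d]\supseteq[d]\setminus\{k\}\supseteq[m]\supseteq T\supseteq\emptyset$$

and the inverse exponents

$$\tfrac34\mp\delta y_T,\qquad\tfrac14\mp\delta y_T,\qquad\tfrac12\mp\delta x_T,\qquad\tfrac12\pm\delta(1-x_T).$$

With $r_k=b-D([d]\setminus\{k\})$, (3) reads

$$\tfrac54n_k\le a+\tfrac12r_k+\tfrac14v+\tfrac12u\pm\delta e_T.\tag{11}$$

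We have $r_k\le\min(n_k,v)=\frac12(n_k+v-|n_k-v|)$ and $u+v=b$. Therefore

$$w_k:=a+b/2\pm\delta e_T-n_k\ge\tfrac14|n_k-v|.$$

The terms $\pm\delta e_T$ cancel in pairs, so $w=\sum_{i\in[d]}w_i\ge0$. Moreover, for both signs,

$$|a+b/2-v\pm\delta e_T|\le5w_k\le5w.$$

This proves part 1.

For part 2, take $n_i=1$ for all $i$, $D(T)=D_0(T\cap[m])+1_{\{S\subseteq T\}}$ and $a=1-b/2+\delta\mathcal E$. The function $\#(T\cap S)-1_{\{S\subseteq T\}}$ is the entropy function of fair bits indexed by $S$ and conditioned to have an even sum. Hence $n(\cdot)-D\in\Gamma_d$.

Here $v=r_k=1$ and $b=1+u\le2$. So $0\le a\le C$, all the constraints including (11) hold, and $w=d\delta\mathcal E$. We rescale as in Case A. □

### 8.5. Proof of Lemma 4

1\. Let $\xi_1$ and $\xi_2$ be independent Bernoulli variables with parameters $2\theta$ and $1/2$. Put $\xi_3=\min(\xi_1,\xi_2)$ and $\xi_4=\max(\xi_1,\xi_2)$. Write $h_2$ for the binary entropy, and put $\eta=h_2(2\theta)/2$. The entropy function $\tilde H$ of $\xi$ is

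$$\tilde H(1)=2\eta,\qquad \tilde H(2)=1,\qquad \tilde H(3)=h_2(\theta),\qquad \tilde H(4)=h_2(\tfrac12-\theta),$$

$$\tilde H(13)=2\eta+2\theta,\qquad \tilde H(14)=1+2\eta-2\theta,\qquad \tilde H(23)=\tilde H(24)=\tilde H(34)=1+\eta,$$

and it equals $1+2\eta$ on the remaining nonempty sets.

We have $h_2(\theta)=\eta+\theta+O(\theta^2)$ and $h_2(\frac12-\theta)=1+O(\theta^2)$. Therefore

$$\tilde H=H_0+\eta Y+\theta Z+O(\theta^2).$$

The term $\eta Y$ is of order $\theta\log(1/\theta)$, and we remove it as follows. Let $\omega_1,\omega_2,\omega_3$ be independent fair bits. Then $H_0$ is the entropy function of $(0,\omega_1,0,\omega_1)$, and $H_0+Y$ is that of $((\omega_1\oplus\omega_2,\omega_3),\omega_1,\omega_3,\omega_2)$. Since $\Gamma_4$ is a convex cone, it contains

$$H^\theta:=\tilde H+(1-\eta)(H_0+Y)+\eta H_0=H_1+\theta Z+O(\theta^2).$$

2\. For a set function $H$ write

$$(i;j)=H(i)+H(j)-H(ij),\qquad(i;j|r)=H(ir)+H(jr)-H(ijr)-H(r).$$

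Matúš [13] proved that, for every integer $k\ge1$, the linear form

$$\mathfrak m_k=(2;4|3)+k\big[(3;4|1)+(3;4|2)+(1;2)-(3;4)\big]+\frac{k(k+1)}2\big[(2;3|4)+(3;4|2)\big]$$

is nonnegative on $\Gamma_4$. This is inequality (ii) in the proof of Theorem 2 of [8], with the fifth variable equal to the fourth.

The form $\mathfrak m_k$ vanishes on modular functions, and the table gives

$$\mathfrak m_k(H_1)=1,\qquad\mathfrak m_k(G)=-1,\qquad\mathfrak m_k(Z)=-1-k.$$

Write $D=uG/8-zZ+e$ and $\mathcal E=\max_T|e(T)|$. Then

$$0\le-\mathfrak m_k(D)\le u/8-kz+Ck^2\mathcal E.$$

Choose $k=\lceil2u/z\rceil$, so that $2u\le kz\le4u$. We obtain $u\le Cu^2\mathcal E/z^2$, which is the claim. □
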